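# A SHORT PROOF OF SIEVERS' THEOREM ON MULTIVARIATE LARGE DEVIATIONS

Claude

*Autonomous unpublished manuscript*

Let $\{P_n\}$ be probability measures on $R^k$, and let $A$ be a nonempty Borel set contained in the closure of its interior. Sievers (1975) proved that $\lim (1/n)\log P_n(A)$ is a supremum of the corresponding rates for orthants. He assumed that the orthant rates are continuous, that they equal the rates of the cubes at their vertices and, for unbounded $A$, that their partial infima are continuous. This note proves the theorem under the same hypotheses by one application of the Heine–Borel theorem in $[0,\infty]^k$, treating bounded and unbounded sets together. It is also shown that, given the first two hypotheses, the third cannot be replaced by a weaker condition on the orthant rates alone.

*AMS subject classification.* Primary 60F10.

*Key words and phrases.* Large deviations, orthant probabilities, compactification.

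## 1. Notation and main results.

Fix Borel probability measures $P_1,P_2,\dots$ on $R^k$. For a Borel set $A$, write $\underline e(A)$ and $\bar e(A)$ for the lower and upper limits of $(1/n)\log P_n(A)$, and $e(A)$ for their common value when they agree. These rates lie in $[-\infty,0]$, and continuity refers to the usual topology of that interval. The interior and closure of $A$ in $R^k$ are written $A^\circ$ and $\mathrm{cl}(A)$.

The main theorem of Sievers (1975) computes $e(A)$ from the rates of orthants. The purpose of this note is to give a short, self-contained proof of it. The notation is largely his.

Let $Q_1(\mathbf 0)=[0,\infty)^k,\ Q_2(\mathbf 0),\dots,Q_M(\mathbf 0)$ be the $M=2^k$ closed coordinate orthants. For $\mathbf x\in Q_i(\mathbf 0)$ and $\varepsilon>0$ put

$$Q_i(\mathbf x)=\mathbf x+Q_i(\mathbf 0),\qquad N_i(\mathbf x,\varepsilon)=\mathbf x+\big(Q_i(\mathbf 0)\cap[-\varepsilon,\varepsilon]^k\big),\qquad m_i(\mathbf x)=e(Q_i(\mathbf x)).$$

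For $J\subset\{1,\dots,k\}$ write $\mathbf x_J=(x_j)_{j\in J}$. On the projection of $Q_i(\mathbf 0)$ to these coordinates define

$$g_{i,J}(\mathbf u)=\inf\{m_i(\mathbf x):\mathbf x\in Q_i(\mathbf 0),\ \mathbf x_J=\mathbf u\}.$$

Thus $g_{i,J}=m_i$ when $J=\{1,\dots,k\}$, and $g_{i,J}$ is the constant $\inf m_i$ when $J$ is empty. Finally, with $\sup\emptyset=-\infty$, let

$$s(A)=\max_{1\le i\le M}\ \sup\{m_i(\mathbf x):\mathbf x\in A\cap Q_i(\mathbf 0)\}.$$

With his base point translated to the origin, Sievers' hypotheses are as follows.

**(A)** Every $m_i$ is defined and continuous on $Q_i(\mathbf 0)$.

**(B)** $e(N_i(\mathbf x,\varepsilon))=m_i(\mathbf x)$ for every $i$, every $\mathbf x\in Q_i(\mathbf 0)$ and every $\varepsilon>0$.

**(C)** Every $g_{i,J}$ with $1\le |J|\le k-1$ is continuous.

The first statement combines his Theorems 1.1 and 1.2, and the second is his Corollary 1.1.

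**THEOREM 1.1 (Sievers).** *Let* (A) *and* (B) *hold, and let $A$ be a nonempty Borel set with $A\subset\mathrm{cl}(A^\circ)$. If $A$ is bounded, or if* (C) *holds, then $e(A)$ exists and*

$$e(A)=s(A^\circ).\tag{1.1}$$

**COROLLARY 1.1 (Sievers).** *If, in addition, the $m_i$ are the restrictions of a single function $m$ on $R^k$, then $e(A)=\sup_A m$.*

The next result is a converse. It plays no part in the proof of Theorem 1.1.

**THEOREM 1.2.** *Let* (A) *and* (B) *hold and* (C) *fail. Then there are probability measures $P_n'$ satisfying* (A) *and* (B)*, with the same functions $m_i$ on $Q_i(\mathbf 0)$, and a nonempty open set $A$ such that*

$$\liminf_{n\to\infty}(1/n)\log P_n'(A)>s(A).$$

So, given (A) and (B), condition (C) is the weakest condition on the $m_i$ alone that guarantees (1.1) for all the sets considered. No claim is made that (C) is necessary for an individual sequence $\{P_n\}$.

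The closest earlier work is the original proof, the only one of the full theorem that I know. The lower bound below is Sievers' own. So are the ideas of covering by finitely many orthants and of singling out the coordinates that stay bounded. He requires the vertices of the covering orthants to lie within $\varepsilon$ of the set, and obtains them by an induction on $k$, which he outlines in his Lemma 2.4. To let $\varepsilon\to0$, he then compares two sequences of points. This takes a subsequence argument when they are bounded, an argument by contradiction when they are not, and a further case for the value $-\infty$.

The simplification is to drop the requirement that the vertices be near the set. Only their rates matter, and the infimum defining $g_{i,J}$ supplies vertices of small rate directly. The induction, the two sequences and all three limiting arguments then disappear. Even the monotonicity of $m_i$ goes unused.

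The standard modern route to such formulas is to derive a weak large deviation principle from the rates of small neighborhoods, and to extend its upper bound to closed sets by exponential tightness. See Theorem 4.1.11 and Lemma 1.2.18 of Dembo and Zeitouni (1998), and Theorem 1 of de Valk (2016) for an application to multivariate tails. That route does not give Theorem 1.1 for unbounded sets, because (A), (B) and (C) do not imply even ordinary tightness. An example closes Section 2.

Taking a finite subcover is the usual way to bound the rate of a compact set. Kupper and Zapata (2022, Proposition 3.8 and Corollary 3.10) do this with upward closed neighborhoods. They treat upward closed sets generated by a compact set, and reach other closed, upward closed sets under a tightness hypothesis. Compactification is also a familiar substitute for tightness; see, for instance, Budhiraja and Dupuis (2003). Applying the general theory on a compactification would still leave the rates at infinity to be bounded. Lemma 2.1 bounds them in the same step as the rates at finite points, after which no general theory is needed.

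## 2. Proof of theorems.

One lemma is required.

**LEMMA 2.1.** *Let* (A) *hold, let $S\subset Q_i(\mathbf 0)$, and let $c>\sup_S m_i$ be real. If $S$ is bounded, or if* (C) *holds, then $S$ is covered by finitely many orthants $Q_i(\mathbf x)$ with $\mathbf x\in Q_i(\mathbf 0)$ and $m_i(\mathbf x)<c$.*

**PROOF.** Reflecting coordinates, take $i=1$. Let $K$ be the closure of $S$ in the compact space $[0,\infty]^k$. Fix $\mathbf z\in K$, and put $J=\{j:z_j<\infty\}$ and $g=g_{1,J}$. The function $g$ is continuous: it is $m_1$ (as it always is for bounded $S$), or a constant, or one of the functions in (C).

For $\mathbf y\in S$ we have $g(\mathbf y_J)\le m_1(\mathbf y)\le\sup_S m_1$. Letting $\mathbf y\to\mathbf z$ gives $g(\mathbf z_J)<c$, and hence $g(t\mathbf z_J)<c$ for some $t\in(0,1)$. Since $g$ is an infimum, there is an $\mathbf x\in[0,\infty)^k$ with

$$\mathbf x_J=t\mathbf z_J\qquad\text{and}\qquad m_1(\mathbf x)<c .$$

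For every $j$, in $J$ or not, either $x_j<z_j$ or $x_j=0$. Therefore $\prod_{j}[x_j,\infty]$ is a neighborhood of $\mathbf z$ in $[0,\infty]^k$. Finitely many of these neighborhoods cover the compact set $K$, and their intersections with $R^k$ are the required orthants. ∎

**PROOF OF THEOREM 1.1.** If $\mathbf x\in A^\circ\cap Q_i(\mathbf 0)$, then $N_i(\mathbf x,\varepsilon)\subset A$ for small $\varepsilon$, so (B) gives $\underline e(A)\ge m_i(\mathbf x)$. Hence $\underline e(A)\ge s(A^\circ)$.

Now let $c>s(A^\circ)$ be real. Lemma 2.1, applied to each set $A^\circ\cap Q_i(\mathbf 0)$, covers $A^\circ$ by finitely many orthants, say $r$, each of rate less than $c$. Their union is closed, so it contains $\mathrm{cl}(A^\circ)\supset A$. Thus $P_n(A)\le r\exp(nc)$ for large $n$, and $\bar e(A)\le c$. Letting $c\downarrow s(A^\circ)$ proves (1.1). ∎

**PROOF OF COROLLARY 1.1.** The function $m$ is continuous on each of finitely many closed sets covering $R^k$, and so on $R^k$. As $A^\circ$ is dense in $A$, it follows that $s(A^\circ)=\sup_{A^\circ}m=\sup_A m$. ∎

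The converse is proved by adding a small atom that escapes to infinity. Sievers uses this device for a particular bivariate distribution at the end of his Section 2.

**PROOF OF THEOREM 1.2.** After a reflection, suppose that $g=g_{1,J}$ is discontinuous at $\mathbf a$, where $1\le|J|\le k-1$. Being an infimum of continuous functions, $g$ is upper semicontinuous, so it is lower semicontinuity that fails. Choose real $b,c$ and points $\mathbf a_n\to\mathbf a$ with

$$g(\mathbf a_n)<b<c<g(\mathbf a)\le0\qquad\text{for all }n.$$

For each $n$ take a point of $Q_1(\mathbf 0)$ with $J$-coordinates $\mathbf a_n$ at which $m_1<b$. Add $1/n$ to its coordinates in $J$ and $n$ to the others, and call the result $\mathbf y_n$. Since $m_1$ is nonincreasing in each coordinate, $\mathbf y_n$ belongs to

$$A=\{\mathbf x\in(0,\infty)^k:m_1(\mathbf x)<b\}.$$

This set is open by (A) and meets no $Q_i(\mathbf 0)$ with $i\ne1$, so $s(A)\le b$. With $\delta_{\mathbf y}$ the unit mass at $\mathbf y$, put

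$$P_n'=(1-\exp(nc))\,P_n+\exp(nc)\,\delta_{\mathbf y_n}.$$

Then $\liminf (1/n)\log P_n'(A)\ge c>s(A)$.

It remains to check that the rates in (A) and (B) are unchanged. If $e(B)$ exists, then $B$ has the same rate under $\{P_n'\}$ provided that either $e(B)>c$, or $\mathbf y_n\in B$ for only finitely many $n$. The second alternative holds for every cube $N_i(\mathbf x,\varepsilon)$, because $\|\mathbf y_n\|\ge n$. It also holds for every $Q_i(\mathbf x)$ with $i\neq1$ and $\mathbf x\in Q_i(\mathbf 0)$, because such an orthant misses $A$.

Finally, suppose that $\mathbf x\in Q_1(\mathbf 0)$ and that $\mathbf y_n\in Q_1(\mathbf x)$ for infinitely many $n$. Then $\mathbf x_J\le\mathbf a$ coordinatewise. Raising the $J$-coordinates of $\mathbf x$ to $\mathbf a$ cannot increase $m_1$, so $m_1(\mathbf x)\ge g(\mathbf a)>c$, and the first alternative holds. ∎

**EXAMPLE.** Let $P_n$ be uniform on $[-n,n]^k$. Each cube $N_i(\mathbf x,\varepsilon)$ has probability $(\varepsilon/2n)^k$ for large $n$. Hence every $m_i$ vanishes identically, and (A), (B) and (C) hold. Yet the probability of every compact set tends to zero, so the sequence is not tight.

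The example also bears on a step in the proof of Sievers' Theorem 1.2, where (B) is invoked to exclude vertices that are unbounded in all $k$ coordinates. Here, with $A=R^k$ and $i=1$, the vertices $(l,\dots,l)$, $l=1,2,\dots$, meet all his requirements although (B) holds. In Lemma 2.1 this is the case $J=\emptyset$, which needs no separate argument.
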